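# Sequential Diversification for Users of Unknown Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sum diversity is the expected sum of pairwise distances among the items that a user accepts before leaving a ranked list. The problem of maximizing it takes the user's continuation probabilities as input. A system may know how relevant each item is, however, without knowing how patient the user is.

We ask whether one ranking can serve users of every patience. When continuation probabilities are logistic in relevance, with an unknown threshold, the answer is yes. An $O(n^2)$-time greedy rule obtains $1/4$ of the optimum at every threshold simultaneously, in any metric, and $1/2$ for Euclidean and tree distances. Both ratios are tight for this rule. A second algorithm, which also ignores the threshold, approaches $1/2$ in any metric as the probabilities approach one. This is optimal under the planted clique hypothesis. Finally, the logistic form is necessary: a symmetric link function admits a single constant-factor ranking if and only if its log-odds stay within bounded distance of a linear function.

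## 1 Introduction

A diverse list helps a user only as far as she reads it. Wang, Tu and Gionis [1], building on Coppolillo et al. [2], capture this in the problem MaxSSD. The user scans a ranking, accepts item $i$ with probability $p_i$, and leaves at her first rejection. The goal is to maximize the expected sum of distances among the accepted items.

The probabilities depend on both the relevance of the items and the patience of the user. In their experiments, Wang et al. map the same relevance scores into four different probability ranges, reflecting different assumptions about browsing behavior. A deployed system must often commit to a ranking without knowing which assumption holds. This suggests our question: *is there one ranking that is nearly optimal for every level of patience?*

**Our contributions.** We separate relevance from patience as in the Rasch model [3]. Item $i$ has a known score $r_i$, the user has an unknown threshold $\theta$, and $p_i=1/(1+e^{\theta-r_i})$. For each $\theta$, we compare against the best ranking for that $\theta$.

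First, we show that a single greedy ranking is a $1/4$-approximation for all $\theta$ (Theorem 1). This holds for all metrics and all distances of negative type, including the Jaccard and cosine distances used in [1]. For Euclidean and tree distances the ratio is $1/2$. The proof rests on a reformulation of the objective in terms of the first two items that the user would *reject*.

Second, we give a randomized ranking, also independent of $\theta$, with ratio $(1/2-\varepsilon)(\min_i p_i)^4$ (Theorem 2). For patient users it matches the hardness bound of $1/2$, which applies even when the probabilities are known. We do not settle whether $1/2$ is attainable in all metrics for impatient users as well.

Third, we go beyond the logistic model. Uncertainty of a factor $\kappa$ in the odds costs a factor $\Theta(\kappa^2)$ (Theorem 3). Among symmetric links, a single ranking suffices exactly when the link is logistic up to a bounded error in log-odds (Theorem 4). The probit link, for instance, fails already for three items on a line.

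## 2 Related Work

For choosing $k$ items with maximum distance sum, the greedy algorithm of Ravi et al. [4] is a $1/2$-approximation [5]. Hassin et al. [6] obtain the same ratio using matchings. Borodin et al. [7] record Alon's observation that $1/2$ is optimal under the planted clique hypothesis [8].

For additive rewards in a cascade, it is optimal to sort by reward divided by the odds of stopping [9, 10]. Our greedy rule applies this classical index to marginal distances. Submodular rewards are studied by Tang and Yuan [11] and Asadpour et al. [12], with known user behavior in their approximation results.

Orderings that serve every budget are studied in incremental maximization; see Bienkowski et al. [13]. With item sizes and an unknown capacity at which packing must stop, no constant ratio is possible, even for additive rewards and randomized orderings [14].

The closest work is that of Wang et al. [1]. For equal probabilities, they show that the algorithm of [4] is a $1/2$-approximation whatever the common value, which answers our question when all scores are equal. For unequal probabilities in $[a,b]$, their algorithms use the values $p_i$, and their ratios tend to zero as $a\to0$ or $b\to1$. Theorem 1 needs no such bounds.

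## 3 Preliminaries

Let $U$ be a set of $n\ge2$ items. Let $d$ be a symmetric nonnegative function with $d(u,u)=0$, not identically zero. We write $d(v,B)=\sum_{u\in B}d(u,v)$ and $\operatorname{Div}(B)=\sum_{\{u,v\}\subseteq B}d(u,v)$. For a vector $z$, let $z(B)=\sum_{i\in B}z_i$. A ranking $O=(\pi(1),\dots,\pi(n))$ has prefixes $O_k$.

We describe a probability $p_i\in(0,1)$ by its *quitting odds* $w_i=(1-p_i)/p_i$.

### 3.1 Problem Definition

**Definition 1 (Sequential sum diversity [1]).** Let $A$ be the prefix of $O$ that the user accepts, and let $P_k=\prod_{j\le k}p_{\pi(j)}$. Then
$$\mathcal S(O;w)=\mathbb E[\operatorname{Div}(A)]=\sum_{k=2}^nP_k\,d(\pi(k),O_{k-1}).$$
We write $\mathrm{OPT}(w)=\max_O\mathcal S(O;w)$.

In the logistic model, $w=\lambda z$, where $z_i=e^{-r_i}$ is known and $\lambda=e^\theta$ is not. Any vector of probabilities in $(0,1)$ arises in this way.

**Problem 1 (Universal MaxSSD).** Given $U$, $d$ and $z$, find a ranking $O$ such that
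$$\mathcal S(O;\lambda z)\ge\rho\,\mathrm{OPT}(\lambda z)\quad\text{for all }\lambda>0,$$
with $\rho$ as large as possible. We call such a ranking *$\rho$-universal*.

**Example 1.** The optimal ranking can depend on $\lambda$. Take $u_1,u_2,u_3$ at mutual distance $8$, and $u_4$ at distances $9,4,4$ from them, with a common probability $p$. An optimal ranking maximizes $\operatorname{Div}(O_2)+p\operatorname{Div}(O_3)$. Starting with $u_1,u_4$ gives $9+21p$, and starting with $u_1,u_2,u_3$ gives $8+24p$. The optimum switches at $p=1/3$.

### 3.2 Distance Functions

**Definition 2.** For $\gamma\ge1$, we call $d$ *$\gamma$-Ptolemaic* if, for all items $c,x,u,v$,
$$d(u,v)\le\gamma\,\big(d(c,u)+d(c,v)\big),\tag{1}$$
$$d(u,v)\,d(c,x)\le\gamma\,\big(d(c,u)\,d(x,v)+d(c,v)\,d(x,u)\big).\tag{2}$$

For $\gamma=1$, these are the triangle inequality and Ptolemy's inequality. They hold in every CAT(0) space, including Euclidean spaces and trees [15].

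A distance is of *negative type* if $\sqrt d$ is Euclidean. One minus cosine similarity is an example. The following fact goes back to Blumenthal [16], and Appendix A gives a short proof.

**Lemma 1.** If $d$ is a metric or of negative type, then $d$ is $2$-Ptolemaic and
$$\sqrt{d(u,v)\,d(c,x)}\le\sqrt{d(c,u)\,d(x,v)}+\sqrt{d(c,v)\,d(x,u)}.\tag{3}$$

### 3.3 Reformulation and Complexity

Imagine that the user decides in advance which items she would reject. These form a random set $R$, containing each $i$ independently with probability $1-p_i$. The set $R$ does not depend on the ranking. Define
$$\tilde d(u,v)=\frac{d(u,v)}{w_uw_v}.$$

**Lemma 2.** Let $J_1,J_2$ be the first two items of $R$ in the ranking $O$. Then
$$\mathcal S(O;w)=\mathbb E\big[\tilde d(J_1,J_2)\big],$$
where outcomes with $|R|<2$ contribute zero.

*Proof.* Let $j<k$. We have $(J_1,J_2)=(\pi(j),\pi(k))$ exactly when these are the only members of $R$ in $O_k$. This has probability $P_k\,w_{\pi(j)}w_{\pi(k)}$. Multiplying by $\tilde d(\pi(j),\pi(k))$ and summing gives Definition 1. ∎

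The hardness of the set problem carries over by a routine reduction, given in Appendix A.

**Observation 1.** Fix $\varepsilon>0$ and $a<1$. Under the planted clique hypothesis, MaxSSD has no polynomial-time $(1/2+\varepsilon)$-approximation, even for metrics and a known common probability $p\ge a$.

## 4 Arbitrary Continuation Probabilities

### 4.1 The Odds-greedy Algorithm

The algorithm starts with the most relevant item. It then weighs the distance that an item adds against the odds that it ends the session.

> **Algorithm 1: Odds-greedy (OG)**
>
> **Input:** $U$, $d$, $z$. **Output:** a ranking $O$.
>
> 1. Let $\pi(1)$ be an item with smallest $z_i$.
> 2. For $k=2,\dots,n$, let $\pi(k)$ maximize $d(v,O_{k-1})/z_v$ over $v\notin O_{k-1}$.

Maintaining the sums $d(v,O_{k-1})$ gives running time $O(n^2)$. Scaling $z$ changes no comparison, so the output is also greedy for $w=\lambda z$, whatever $\lambda$ is.

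Fix $\lambda$, and label the items $1,\dots,n$ in greedy order. The function $\tilde d$ can be far from a metric, but it satisfies a relaxed triangle inequality through any *earlier* item.

**Lemma 3.** Let $d$ be $\gamma$-Ptolemaic. If $c<u$ and $c<v$, then
$$\tilde d(u,v)\le\gamma\,\big(\tilde d(c,u)+\tilde d(c,v)\big).$$

*Proof.* The claim is equivalent to
$$w_c\,d(u,v)\le\gamma\,\big(w_v\,d(c,u)+w_u\,d(c,v)\big).\tag{4}$$
For $c=1$, this follows from (1), since $w_1\le w_u,w_v$.

For $c>1$, let $q=d(c,O_{c-1})/w_c$. By the greedy choice, $d(u,O_{c-1})\le qw_u$ and $d(v,O_{c-1})\le qw_v$. Summing (2) over $x\in O_{c-1}$ therefore gives (4) multiplied by $q$, which suffices if $q>0$. If $q=0$, then $d(1,u)=d(1,v)=0$, so $d(u,v)=0$ by (1). ∎

**Theorem 1.** If $d$ is $\gamma$-Ptolemaic, the OG ranking is $\frac1{2\gamma}$-universal. In particular, it is $1/4$-universal for metrics and distances of negative type, and $1/2$-universal for Euclidean and tree distances.

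*Proof.* Let $O^*$ be optimal for $w=\lambda z$. We apply Lemma 2 to $O$ and $O^*$ with the same set $R$. Outcomes with $|R|<2$ contribute to neither. Otherwise, let $J=\min R$ and $T=R\setminus\{J\}$.

Condition on $T$, and let $k=\min T$. Then $R=T\cup\{c\}$ for some $c<k$, and the probability of this set is proportional to $w_c$. Hence, for every $x\in T$,
$$\mathbb E\big[\tilde d(J,x)\mid T\big]=\sum_{c<k}\frac{w_c}{w(O_{k-1})}\cdot\frac{d(c,x)}{w_cw_x}=\frac{1}{w(O_{k-1})}\cdot\frac{d(x,O_{k-1})}{w_x}.$$
The greedy rule chose $k$ to maximize the last factor. Thus
$$\mathbb E\big[\tilde d(J,x)\mid T\big]\le\mathbb E\big[\tilde d(J,k)\mid T\big]\quad\text{for all }x\in T.\tag{5}$$

Let $u,v$ be the first two items of $T$ in $O^*$, with $v=u$ if $|T|=1$. They are determined by $T$. The first two items $J_1^*,J_2^*$ of $R$ in $O^*$ form either the pair $\{J,u\}$ or the pair $\{u,v\}$. In both cases, using Lemma 3 in the second,
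$$\tilde d(J_1^*,J_2^*)\le\gamma\,\big(\tilde d(J,u)+\tilde d(J,v)\big).$$
By (5), the conditional expectation of the right side is at most $2\gamma\,\mathbb E[\tilde d(J,k)\mid T]$.

Finally, $J$ and $k$ are the first two items of $R$ in $O$. Averaging over $T$ gives $\mathcal S(O^*;w)\le2\gamma\,\mathcal S(O;w)$. ∎

Averaging over $\lambda$ shows that the same ratios hold for any population of users who share the scores, against a system that ranks optimally for each user.

### 4.2 Tightness of the Analysis

**Proposition 1.** For OG, the ratio $1/2$ is tight on the line. The ratio $1/4$ is tight for distances of negative type, and for metrics even when all probabilities are close to one.

*Proof.* Take the points $-1,0,1$ with $z=(1,1-\varepsilon,1)$. OG starts at $0$, whereas a competing ranking starts with the two endpoints. For any ranking,
$$\lambda^2\mathcal S(O;\lambda z)\to\frac{d(\pi(1),\pi(2))}{z_{\pi(1)}z_{\pi(2)}}\quad\text{as }\lambda\to\infty.$$
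The ratio of the two values tends to $\frac1{2(1-\varepsilon)}$ for the line metric, and to $\frac1{4(1-\varepsilon)}$ for its square.

For metrics, take sets $X$ and $Y$ of $m$ items each, with distance $2$ within a set and $1$ across. One item of $X$ has $z=1/2$, the rest of $X$ has $z=2-\varepsilon$, and $Y$ has $z=1$. OG lists all of $X$ first, because $2k/(2-\varepsilon)>k$.

Let $p=1/(1+\lambda(2-\varepsilon))$. As $m\to\infty$, the value of OG tends to at most
$$\sum_{k\ge1}2kp^k\le\frac{2(1+2\lambda)}{\lambda^2(2-\varepsilon)^2}.$$
By Lemma 2, the value of listing $Y$ first tends to $2/\lambda^2$. Now let $\lambda,\varepsilon\to0$. ∎

## 5 Large Continuation Probabilities

In the last example, OG overlooks $Y$ because its value lies in pairs of items that are both still unranked. We now introduce an intermediate objective that accounts for such pairs. Throughout this section, $d$ is a metric or of negative type.

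### 5.1 Allocations

**Definition 3.** An *allocation* is a family of numbers $\alpha_{uv}\ge0$, for $u\ne v$, whose *loads* $x_u=\sum_v\alpha_{uv}$ are at most one. Its *cost* is $z\cdot x$, and its *score* is
$$\psi(\alpha)=\sum_{\{u,v\}}\sqrt{\alpha_{uv}\,\alpha_{vu}\,d(u,v)}.$$
Let $\Psi(t)$ be the largest score at cost at most $t$.

An allocation is a fractional relative of the matchings in [6], in which the two ends of an edge may contribute different amounts. Scaling an allocation shows that $\Psi(\beta t)\le\beta\Psi(t)$ for $\beta\ge1$, and that $\Psi$ is linear on $[0,\min_i z_i]$.

Let $F(x)=\sum_{\{u,v\}}x_ux_v\,d(u,v)$. The squared score tracks diversity within a factor of two.

**Lemma 4.** (i) An allocation $\alpha$ with loads $x$ satisfies $F(x)\ge\psi(\alpha)^2$. (ii) Every $B\subseteq U$ satisfies $\operatorname{Div}(B)\le2\,\Psi(z(B))^2$.

*Proof.* (i) Write $x=\sum_e x^e$. For $e=\{u,v\}$, the vector $x^e$ equals $\alpha_{uv}$ at $u$, $\alpha_{vu}$ at $v$, and zero elsewhere. Then $\psi(\alpha)=\sum_e\sqrt{F(x^e)}$.

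In the expansion of $F(x)$, the cross term of $e=\{u,v\}$ and $e'=\{u',v'\}$ has four summands. Applying the AM–GM inequality to them in pairs, it is at least
$$2\sqrt{\alpha_{uv}\alpha_{vu}\alpha_{u'v'}\alpha_{v'u'}}\left(\sqrt{d(u,u')d(v,v')}+\sqrt{d(u,v')d(v,u')}\right).$$
By (3), this is at least $2\sqrt{F(x^e)F(x^{e'})}$. Summing proves (i).

(ii) Assume $\operatorname{Div}(B)>0$. By (1), $D_u=d(u,B)$ is positive for all $u\in B$. Set $\alpha_{uv}=d(u,v)/D_u$ within $B$, and zero elsewhere. This allocation costs $z(B)$. Hölder's inequality, with sums over pairs in $B$, gives
$$\operatorname{Div}(B)^3\le\Bigg(\sum\frac{d(u,v)^{3/2}}{\sqrt{D_uD_v}}\Bigg)^{2}\sum D_uD_v\le\psi(\alpha)^2\cdot2\operatorname{Div}(B)^2.\qquad∎$$

The most diverse sets of different sizes need not be nested, as Example 1 shows. Optimal allocations, in contrast, can always be nested.

**Lemma 5.** Let $0<t_1<\dots<t_L=z(U)$. There are allocations $\alpha^\ell$ of cost at most $t_\ell$ and score $\Psi(t_\ell)$ whose loads satisfy $x^1\le\dots\le x^L=\mathbf 1$.

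The proof is in Appendix B.

### 5.2 The Nested-allocation Algorithm

> **Algorithm 2: Nested allocation (NA)**
>
> **Input:** $U$, $d$, $z$, and $\varepsilon\in(0,1/4)$. **Output:** a random ranking $O$.
>
> 1. Set $t_1=\min_i z_i$ and $t_{\ell+1}=\min\{(1+\varepsilon)t_\ell,\,z(U)\}$, stopping at $t_L=z(U)$.
> 2. Find allocations of cost at most $t_\ell$ and score at least $(1-\varepsilon)\Psi(t_\ell)$, with loads $x^1\le\dots\le x^L=\mathbf 1$.
> 3. Let $x(t)$ interpolate linearly between $x(0)=\mathbf 0$ and the points $x(t_\ell)=x^\ell$. Set $x(t)=\mathbf 1$ for $t\ge t_L$.
> 4. Draw independent times $\tau_v$ with $\Pr(\tau_v\le t)=x_v(t)$. Rank the items by increasing time.

For step 2, maximize the concave function $\sum_\ell\psi(\alpha^\ell)$ subject to the linear cost and load constraints. By Lemma 5, the optimum is $\sum_\ell\Psi(t_\ell)$, so additive error $\varepsilon\Psi(t_1)$ suffices. An allocation supported on a farthest pair shows that $\Psi(t_1)\ge t_1\sqrt{\max d}/z(U)$. The ellipsoid method therefore performs this step in time polynomial in the input length and $1/\varepsilon$.

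**Theorem 2.** For every $\lambda>0$, writing $a=\min_i1/(1+\lambda z_i)$, the NA ranking satisfies
$$\mathbb E\,\mathcal S(O;\lambda z)\ge\left(\tfrac12-2\varepsilon\right)a^4\,\mathrm{OPT}(\lambda z).$$

*Proof.* We compare both sides with $I=\int_0^\infty e^{-t}\,\Psi(t/\lambda)^2\,dt$.

For every $t$, we have $z\cdot x(t)\le t$. By Lemma 4(i) and the scaling properties of $\Psi$,
$$F(x(t))\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\Psi(t)^2\ge(1-4\varepsilon)\Psi(t)^2.$$

Fix two items $u,v$, condition on their times, and let $\tau=\max(\tau_u,\tau_v)$. Both are accepted with probability
$$p_up_v\prod_{i\ne u,v}\big(1-(1-p_i)x_i(\tau)\big)\ge a^2\prod_i p_i^{x_i(\tau)}\ge a^2e^{-\lambda\tau}.$$
Here we used $p^x\le1-(1-p)x$ for $x\in[0,1]$, and $p_i\ge e^{-\lambda z_i}$. Since $\Pr(\tau\le t)=x_u(t)x_v(t)$, summing over pairs gives
$$\mathbb E\,\mathcal S(O;\lambda z)\ge a^2\int_0^\infty\lambda e^{-\lambda t}F(x(t))\,dt\ge(1-4\varepsilon)\,a^2I.$$

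Next, let $B_t$ be the longest prefix of an optimal ranking with $\sum_{i\in B_t}\ln(1/p_i)\le t$. The accepted prefix is distributed as $B_t$ when $t$ is exponential with mean one. As $\ln(1/p_i)\ge1-p_i\ge a\lambda z_i$, we have $z(B_t)\le t/(a\lambda)$. Lemma 4(ii) gives
$$\mathrm{OPT}(\lambda z)\le2\int_0^\infty e^{-t}\,\Psi\Big(\frac t{a\lambda}\Big)^2dt\le\frac{2I}{a^2}.$$
Combining the two bounds proves the theorem. ∎

## 6 Non-logistic Continuation Probabilities

### 6.1 Miscalibrated Odds

**Theorem 3.** Let $d$ be $\gamma$-Ptolemaic. Suppose the true odds satisfy $\lambda z_i\le w_i\le\kappa\lambda z_i$ for all $i$ and some $\lambda$. Then the OG ranking computed from $z$ satisfies
$$\mathcal S(O;w)\ge\frac{\mathrm{OPT}(w)}{2\gamma\kappa^2}.$$
No algorithm that sees only $d$, $z$ and $\kappa$, even a randomized one, guarantees a ratio above $1/\kappa^2$.

*Proof.* We first show that $\mathrm{OPT}(\kappa y)\ge\mathrm{OPT}(y)/\kappa^2$ for any odds vector $y$. Let $q_i\le q_i'$ be the rejection probabilities under $y$ and $\kappa y$. Keep each item independently with probability $q_i/q_i'$. List the kept items in the optimal order for $y$, followed by the others.

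Under $\kappa y$, the items that are both kept and rejected are distributed as the rejected set under $y$. Also, $\tilde d$ is divided by $\kappa^2$. By Lemma 2, this random ranking has expected value at least $\mathrm{OPT}(y)/\kappa^2$.

Since $\mathcal S$ is nonincreasing in each $w_i$, Theorem 1 now gives
$$\mathcal S(O;w)\ge\mathcal S(O;\kappa\lambda z)\ge\frac{\mathrm{OPT}(\kappa\lambda z)}{2\gamma}\ge\frac{\mathrm{OPT}(\lambda z)}{2\gamma\kappa^2}\ge\frac{\mathrm{OPT}(w)}{2\gamma\kappa^2}.$$

For the second claim, take unit distances and $z=\mathbf 1$. Give odds $1$ to a random set of $\lfloor\sqrt n\rfloor$ items, and odds $\kappa$ to the rest. By Lemma 2, $\mathrm{OPT}(w)\to1$. In any fixed ranking, with probability $1-o(1)$, the first $\lfloor n^{1/4}\rfloor$ items all have odds $\kappa$ and include two rejections. As $\tilde d\le1$, its expected value is $\kappa^{-2}+o(1)$. ∎

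### 6.2 Link Functions

A *link* is a nondecreasing function $g:\mathbb R\to(0,1)$, used to set $p_i=g(r_i-\theta)$. It is *symmetric* if $g(-x)=1-g(x)$. We say that $g$ *admits universal rankings* if there is $\rho>0$ such that every metric instance with scores has one deterministic ranking that is a $\rho$-approximation for all $\theta$. Computation is not restricted.

**Theorem 4.** A symmetric link $g$ admits universal rankings if and only if there are $\beta,C\ge0$ such that
$$\left|\ln\frac{g(x)}{1-g(x)}-\beta x\right|\le C\quad\text{for all }x.\tag{6}$$

*Proof.* If (6) holds, apply Theorem 3 with $z_i=e^{-\beta r_i}$ and $\kappa=e^{2C}$.

Conversely, suppose that $g$ admits universal rankings with ratio $\rho$. If $\inf g>0$, then (6) holds with $\beta=0$ by symmetry. Otherwise, let $\eta=\rho/9$, choose $x_0\ge0$ with $g(-x_0)\le\eta$, and define
$$f(x)=\ln g(-x_0)-\ln g(-x_0-x)\quad\text{for }x\ge0.$$
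We claim that
$$|f(x+y)-f(x)-f(y)|\le2\ln(1/\eta)\quad\text{for all }x,y\ge0.\tag{7}$$

Suppose that (7) fails for some $x,y$. Place items $u,o,v$ on a line at positions $-D_u,0,D_v$, with scores $-x_0$, $y$ and $-x_0-x$. At both thresholds $\theta=0$ and $\theta=y$, we have $p_o\ge1/2$ and $p_u,p_v\le\eta$.

At these thresholds, $\ln(p_u/p_v)$ equals $f(x)$ and $f(x+y)-f(y)$, respectively. The two values differ by more than $2\ln(1/\eta)$. We can therefore choose $D_u,D_v>0$ so that $D_up_u\le\eta D_vp_v$ at one threshold, and $D_vp_v\le\eta D_up_u$ at the other.

If a ranking puts $u$ before $v$, then accepting $v$ requires accepting $u$. At the threshold where $D_up_u\le\eta D_vp_v$, its value is thus at most
$$D_up_u+(D_u+2D_v)p_up_v\le4\eta D_vp_v.$$
The ranking $(o,v,u)$ obtains at least $D_vp_v/2$, so the ratio is at most $8\eta<\rho$. Putting $v$ before $u$ fails in the same way at the other threshold. This contradiction proves (7).

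We finish with Hyers' stability argument [17]. By (7), consecutive terms of the sequence $2^{-j}f(2^jx)$, $j\geq 0$, differ by at most $2^{-j}\ln(1/\eta)$. Its limit $f^*(x)$ therefore exists and lies within $2\ln(1/\eta)$ of $f(x)$. The function $f^*$ is additive by (7) and nondecreasing, so $f^*(x)=\beta x$ for some $\beta\ge0$.

Hence $\ln g(-x)=-\beta x+O(1)$ for $x\ge0$. Since $1-g(-x)\in[1/2,1]$, this gives (6) on the negative half-line. Symmetry gives the rest. ∎

Thus the logistic and Laplace links admit universal rankings, while the probit and Cauchy links do not. The obstruction involves items that are rarely accepted.

## 7 Conclusion

Under a logistic link, the user's threshold need not be known to maximize sequential sum diversity within a constant factor. For patient users, knowing it does not improve the best polynomial-time ratio, assuming the planted clique hypothesis. Among symmetric links, only bounded perturbations of the logistic allow a single constant-factor ranking.

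The best polynomial-time universal ratio for general metrics remains open between $1/4$ and $1/2$. It would also be interesting to extend Theorem 4 to randomized rankings and asymmetric links. Our results are theoretical, and we have not evaluated the algorithms experimentally.

## A Omitted Proofs from Section 3

*Proof of Lemma 1.* For negative type, (3) is Ptolemy's inequality for $\sqrt d$.

For a metric, put $A=d(c,u)$, $B=d(x,v)$, $C=d(c,v)$ and $D=d(x,u)$. By the symmetries of (3), we may assume $A\le B$ and $C\le D$. The triangle inequality gives
$$d(u,v)\,d(c,x)\le(A+C)\min(B+C,\,A+D)\le A(B+C)+C(A+D).$$
The right side is $AB+CD+2AC\le(\sqrt{AB}+\sqrt{CD})^2$, which proves (3).

In both cases, squaring the triangle inequality for $\sqrt d$ gives (1) with $\gamma=2$, and squaring (3) gives (2). ∎

*Proof of Observation 1.* We use the following result of Alon et al. [8]. Under the planted clique hypothesis, for any constant $\delta>0$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\delta\binom k2$ edges. We may assume that $k$ exceeds any given constant and that $\varepsilon\le1/2$.

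As in [7], use distance $2$ on edges and $1$ on non-edges. Give every item odds $w=c/k$, for a large constant $c$. Then $p\ge a$ for large $k$, and $k$ items include two rejections with probability at least $1-\varepsilon/2$.

If there is a $k$-clique, listing it first gives value at least $(2-\varepsilon)/w^2$ by Lemma 2. A $(1/2+\varepsilon)$-approximation then obtains at least $(1+\varepsilon)/w^2$.

In the other case, every set $B$ has $\operatorname{Div}(B)\le(1+\delta)\binom{|B|}2+\delta k^2/2$. Lemma 2 with unit distances shows that the accepted prefix $A$ satisfies $\mathbb E\binom{|A|}2\le1/w^2$. Every ranking therefore has value at most $(1+\delta+\delta c^2/2)/w^2$. For small $\delta$, evaluating the returned ranking distinguishes the two cases. ∎

## B Omitted Proofs from Section 5

*Proof of Lemma 5.* At cost $z(U)$, an optimal allocation can be increased until all loads equal one. It remains to treat the costs in $(0,z(U))$. We construct nested, nearly optimal allocations from a smoothed dual program, and then take a limit.

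**The dual program.** Fix a large integer $m$. Let $h(r)=r^m/(1+r^m)$ and $f_v(y)=\int_0^yh(\xi/z_v)\,d\xi$. For $s>0$, consider
$$\min_{y>0}\ \sum_vf_v(y_v)\quad\text{subject to}\quad y_uy_v\ge s^2d(u,v)\ \text{ for all }u\ne v.$$
In the variables $\ln y_v$, the nontrivial constraints are linear and the objective is strictly convex. By (1), each item has positive distance to some other item, so the feasible sublevel sets are compact. There is thus a unique minimizer $y(s)$. Put $x_v(s)=h(y_v(s)/z_v)$.

**Monotonicity.** Let $s<s'$, $\sigma=(s'/s)^2$, $y=y(s)$ and $y'=y(s')$. We show that
$$y\le y'\le\sigma y,\tag{8}$$
by an exchange argument in the style of Topkis [18].

Let $r_v=y'_v/y_v$, and let $\hat r_v$ be the point of $[1,\sigma]$ nearest to $r_v$. Then
$$\min(\sigma,r_ur_v)\le\hat r_u\hat r_v\le\max(\sigma,r_ur_v).$$
Indeed, if one ratio is lowered, the product is at least $\sigma$, and otherwise it is at least $r_ur_v$. If one ratio is raised, the product is at most $\sigma$, and otherwise it is at most $r_ur_v$.

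It follows that $\hat y_v=y'_v/\hat r_v$ is feasible for $s$, and $\hat y'_v=y_v\hat r_v$ is feasible for $s'$. These two numbers lie between $y_v$ and $y'_v$ and have the same product. Convexity in the logarithm gives
$$f_v(\hat y_v)+f_v(\hat y'_v)\le f_v(y_v)+f_v(y'_v).$$
Both new vectors are therefore optimal. By uniqueness, $\hat r=r$, which is (8).

Hence $x(s)$ is continuous and nondecreasing. Comparison with the feasible vector whose entries all equal $s\sqrt{\max d}$ shows that $y(s)\to0$ as $s\to0$, and that $y(s)=O(s)$ as $s\to\infty$. In the latter case, the constraints force every $y_v(s)\to\infty$. So $z\cdot x(s)$ takes every value in $(0,z(U))$.

**Near-optimality.** Given such a value $t$, choose $s$ with $z\cdot x(s)=t$, and write $x=x(s)$ and $y=y(s)$. The Karush–Kuhn–Tucker conditions in logarithmic variables provide multipliers $\mu_{uv}=\mu_{vu}\ge0$, supported on tight constraints, with $x_uy_u=\sum_v\mu_{uv}$. The allocation $\alpha_{uv}=\mu_{uv}/y_u$ has loads $x$ and score
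$$\psi(\alpha)=\frac1s\sum_{\{u,v\}}\mu_{uv}=\frac{x\cdot y}{2s}.$$

Let $\alpha'$ be any allocation with loads $x'$ and cost at most $t$. Feasibility of $y$ and the AM–GM inequality give
$$2s\,\psi(\alpha')\le x'\cdot y\le M:=t+\sum_v(y_v-z_v)^+.$$
Thus $2s\Psi(t)\le M$.

On the other hand, $(r-1)^+-h(r)(r-1)\le1/m$ for all $r>0$. For $r\ge1$ this follows from $r^m\ge m(r-1)$, and for $r<1$ from $mr^m(1-r)\le1-r^m$. Therefore
$$x\cdot y=t+\sum_vx_v(y_v-z_v)\ge M-\frac{z(U)}m.$$
Since $M\ge t$, for large $m$ we obtain
$$\psi(\alpha)\ge\Big(1-\frac{z(U)}{mt}\Big)\Psi(t).$$

Apply this construction to $t_1,\dots,t_{L-1}$. By (8), the resulting loads are nested. Allocations form a compact set and $\psi$ is continuous, so a subsequential limit as $m\to\infty$ proves the lemma. ∎
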